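# Performance Limits of Hierarchical Caching for Every Library Size: Beyond Shannon-Type Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case coded caching in a symmetric network with one server, any number of helper layers, and $K$ users. The known two-layer approximations of the rate region have an additive gap, which hides what happens at small server rates. We give an approximation with no additive gap for every number $N$ of files. With the same cache sizes, memory sharing among simple decentralized schemes comes within a factor $25P^2$ of any code, in all layers simultaneously. Here $P=2+\lceil\log_2\max\{1,\nu^2/N\}\rceil$, and $\nu$ is the smaller of $N$ and the number of users below a first-layer node. The factor is $O(\log^2K)$ at every depth.

The converse uses auxiliary copies of the library, and we show that the standard converse method cannot replace it. For each fixed $r\ge3$, consider all linear information inequalities in $r$ variables, applied to the files, caches and messages. In a two-layer network with $N=K$, they together underestimate the optimal helper rate at zero server rate by a factor $\Omega(K^{1/(r-1)})$. For Shannon-type inequalities the factor is $\Omega(\sqrt K)$. We also prove a conjecture of Karamchandani, Niesen, Maddah-Ali and Diggavi on the tension between two layers, for at least three files and three users per helper.

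## I. Introduction

Content delivery networks relieve congestion by storing files close to users before the requests are known. Maddah-Ali and Niesen showed that stored contents also serve as side information, so that one coded transmission can help users with different requests. Their centralized and decentralized schemes are optimal within a constant factor on a single broadcast link [1], [2].

Deployed networks usually have helpers between the server and the users. Karamchandani *et al.* [3] studied $K_1$ helpers with $K_2$ users each and $N\ge K_1K_2$ files. They approximated the region of server and helper rates $(R_1,R_2)$ with multiplicative factor $1/60$ and additive gap $16$. Zhang *et al.* [4] identified a cross-layer caching gain and improved these constants to $1/48$ and $4$. At this resolution the region is a rectangle, so the two layers appear not to compete.

The additive gap conceals an important case. Suppose that each helper and each user can store half of the library. A silent server is then possible with $R_2=K_2/2$, while $R_1\approx1/2$ allows $R_2\approx1$. It was conjectured in [3, Example 2] that $(0,1)$ is not achievable. Thus the results of [3], [4] do not tell whether the helper rate at small server rates is bounded or grows linearly in $K_2$.

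### A. Main contributions

We determine the region up to a polylogarithmic factor, and we show why the usual converse method cannot do so.

- **The rate region.** For every depth, library size and choice of cache sizes in a symmetric network, we approximate the region within a factor $O(\log^2K)$ (Theorem 1). The caches are not enlarged, there is no additive gap, and the converse covers nonlinear codes.
- **Zero server rate.** For two layers whose cache sizes add up to $N$, we determine the optimal helper rate at $R_1=0$ within a factor $1-1/e$ (Theorem 2). This proves the conjecture of [3] for $N,K_2\ge3$.
- **A barrier.** In the same setting, with equal cache sizes and $N=K$, information inequalities in any fixed number of variables are loose by a polynomial factor (Theorem 3). So the order of an optimal rate in the model of [3], [4] cannot be derived by applying a finite list of such inequalities to the network variables.

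We do not know whether the logarithmic factor in Theorem 1 is necessary.

### B. Related works

Two-layer schemes have been improved through concurrent transmission [5], placement delivery arrays [6], and coded placement [7], [8]. Liu, Zhang and Xie established a tension between the layers for one helper and two users; see the account in [8, Sec. I-C]. For a single layer, averaging over demands gives converses with small constant gaps [9], [10], and we use such averaging too. Tian [11] computed Shannon-type bounds for small systems.

Our auxiliary variables come from the copy construction of Zhang and Yeung [12]. Non-Shannon inequalities are known to improve bounds in specially constructed network coding and index coding problems [13], [14]. Here they change the order of growth in a standard caching model.

The set function in Theorem 3 adapts ideas that Csirmaz [15] and Martín, Padró and Yang [16] used to limit lower bounds for secret sharing. Our duality argument scales rate costs but leaves memory costs intact, in the spirit of Jain and Vazirani [17].

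## II. System Model

The network is a tree with layers $0,\dots,L$. The server is layer $0$, the users form layer $L$, and each node of layer $\ell-1$ has $K_\ell\ge1$ children. Put
$$n_\ell=K_{\ell+1}\cdots K_L,\qquad n_L=1,\qquad K=n_0,\qquad \nu_\ell=\min\{n_\ell,N\}.$$
The server holds $W=(W_1,\dots,W_N)$, where the files are independent and uniform on $F$ bits.

In the placement phase, each node of layer $\ell\ge1$ stores an arbitrary function of $W$ of at most $M_\ell F$ bits. We write $m_\ell=M_\ell/N\in[0,1]$.

In the delivery phase, a demand $d\in[1:N]^K$ is announced; repeated requests are allowed. Each node of layer $\ell-1$ broadcasts at most $R_\ell F$ bits to its children over a *layer-$\ell$ link*. It computes them from $d$, its stored contents and the message it received. Each user decodes its file from its cache and its parent's message.

The region $\mathcal R(M)$ is the closure of the set of vectors $R=(R_1,\dots,R_L)$ for which the error probability, maximized over demands, can be made arbitrarily small for large $F$. There are finitely many demands, so any random seed may be fixed. The case $L=2$, $N\ge K$ is the model of [3], [4].

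All entropies are divided by $F$. By Fano's inequality, each use of decodability costs $o(1)$. We use it a number of times independent of $F$, and omit these terms. We also need Han's inequality [18]: for any random variable $C$ and a uniformly random $g$-subset $S\subseteq[1:N]$,
$$\mathbb E_S\,H(W_S\mid C)\ge \frac gN\,H(W\mid C).\tag{1}$$

## III. Layered Caching: Memory Sharing Among Elementary Schemes

We first state the rates of the elementary schemes and then give their placement and delivery.

### A. Principle and results

In an elementary scheme, one layer $i$ stores the whole library and acts as the server. At most one lower layer stores side information. All other caches are unused, and $i=0$ costs no memory.

**Lemma 1.** The following *elementary points* $(m,R)$ are achievable. In both, $R_\ell=0$ for $\ell\le i$.

(a) For $0\le i\le L$, layer $i$ stores the library, and $R_\ell=\nu_{\ell-1}$ for $\ell>i$.

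(b) For $0\le i<j\le L$ and $p\in[0,1]$, layer $i$ stores the library, $m_j=p$, and $R_\ell=\min\{n_{\ell-1},n_j/p\}$ for $\ell>i$.

**Definition 1.** $\mathcal R^E(M)$ is the set of $R$ such that $(m,R)$ is coordinatewise at least some convex combination of elementary points.

**Remark 1 (Comparison with [3], [4]).** For $L=2$, the schemes in (b) are special cases of schemes A and B of [3]. The new part of Theorem 1 is the proof that such mixtures suffice.

### B. Placement and delivery

In (a), each node from layer $i$ downward sends the distinct files requested below it.

For (b), we apply the scheme of [2] below each layer-$i$ node. Number its layer-$j$ descendants $1,\dots,Q$. Split each file into parts $W_{n,S}$, $S\subseteq[1:Q]$, of relative size $p^{|S|}(1-p)^{Q-|S|}$. Node $q$ stores the parts with $q\in S$.

Delivery has $n_j$ stages. In each stage, node $q$ takes the request $d_q$ of one of its users, and the layer-$i$ node forms $\bigoplus_{q\in S}W_{d_q,S\setminus\{q\}}$ for every nonempty $S$. A node with $Q'$ descendants in layer $j$ sends only the sums that involve one of them. Its load per stage is
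$$\frac{1-p}{p}\bigl(1-(1-p)^{Q'}\bigr)\le\min\{Q',1/p\}.$$
The layer-$j$ nodes decode and forward the files uncoded. This proves Lemma 1. Splitting the files among several schemes gives $\mathcal R^E(M)\subseteq\mathcal R(M)$.

## IV. Performance Limits in Multi-Layer Networks

This section gives a new lower bound and then compares it with $\mathcal R^E(M)$. Throughout,
$$P=2+\left\lceil\log_2\max\{1,\nu_1^2/N\}\right\rceil .\tag{2}$$

### A. Lower bounds

**Definition 2.** An integer $g\le N$ is *admissible* if $g=bn_a$ for some $a\in[1:L]$ and $b\in[1:K_a]$. A *$g$-group* consists of the users in the subtrees of $b$ sibling nodes of layer $a$.

The paths to a $g$-group meet $\max\{1,g/n_j\}$ nodes of layer $j$. For a fixed admissible $g$, define
$$\sigma_\ell=1-\sum_{j\ge\ell}\max\{1,g/n_j\}\,m_j,\qquad r_\ell=\frac{R_\ell}{\min\{g,\nu_{\ell-1}\}},$$
$$\eta_h=\frac{3P}{\nu_{h-1}},\qquad \Lambda_h=\int_{\eta_h}^{\infty}\max_{\ell\le h}\,[\sigma_\ell-xR_\ell]^+\,dx .$$
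Note that $\sigma_1\le\dots\le\sigma_{L+1}=1$, and that these numbers may be negative.

**Lemma 2.** If $R\in\mathcal R(M)$, then for every admissible $g$ and all $i,h\in[1:L]$,
$$\sigma_i\le r_i,\tag{3}$$
$$\sigma_i+\frac{g\Lambda_h}{P^2}\le 3r_i.\tag{4}$$

The proof is in Appendix A. Inequality (3) is a cut-set bound. Inequality (4) couples the layers. A small rate in layer $i$ forces the caches below it to be nearly complementary, and $3r_i-\sigma_i$ bounds their overlap. Multicasting in layer $h$ needs overlap, and $g\Lambda_h/P^2$ is a lower bound on the amount needed.

### B. Performance limit

**Theorem 1.** For all $L$, $K_1,\dots,K_L$, $N$ and $M$,
$$\mathcal R^E(M)\subseteq\mathcal R(M)\subseteq\frac1{25P^2}\,\mathcal R^E(M).$$

*Sketch of proof.* By convexity, it is enough to compare costs under arbitrary nonnegative prices for memory and rate. The cheapest memory per user determines a group size $g$. Inequality (4) for this $g$ pays for both the stored library and the side information, and only the rate costs need scaling. Appendix B gives the full proof. ∎

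**Remark 2 (Performance comparison with [3], [4]).** The factor is $O(\log^2\nu_1)$ and equals $100$ when $N\ge\nu_1^2$. Theorem 1 allows any depth and includes $N<K$. For $L=2$, the multiplicative loss in [4] is smaller, but its additive gap makes it uninformative for any layer whose achieved rate is at most $192$. Neither result implies the other.

## V. Limits of Information Inequalities in Two-Layer Networks

We now take $L=2$ and $R_1=0$. We first find the true helper rate, and then bound what information inequalities can certify about it.

### A. The optimal helper rate

**Theorem 2.** Let $M_1+M_2=N$, and let $R_2^*$ be the least $R_2$ with $(0,R_2)\in\mathcal R(M)$. For all $N,K_1,K_2$,
$$M_1\left(1-\left(1-\frac1N\right)^{K_2}\right)\le R_2^*\le\frac{M_1}{N}\min\{K_2,N\}.$$

The proof is in Appendix C. The left side is at least $1-1/e$ times the right side.

**Remark 3 (The conjecture in [3]).** For $M_1=M_2=N/2$ and $N,K_2\ge3$,
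$$R_2^*\ge\tfrac12\left(3-3/N+1/N^2\right)\ge 19/18 .$$
Hence $(0,1)$ is not achievable. If $\min\{N,K_2\}\le2$, the upper bound shows that it is achievable.

### B. What information inequalities can certify

The *network variables* are the files, the caches, and the messages for all demands.

**Definition 3.** For $r\ge3$, let $\mathcal R^{(r)}(M)$ be the set of $R$ for which some function $f$ on sets of network variables has the following properties.

1. $f(W_S)=|S|$ for every set $S$ of files. On each cache and message, $f$ is at most the corresponding $M_\ell$ or $R_\ell$.
2. $f(A\cup\{\xi\})=f(A)$ whenever the model requires $\xi$ to be computed or decoded from $A$.
3. For any sets $A_1,\dots,A_r$, the values $f(\bigcup_{i\in I}A_i)$ satisfy every linear inequality valid for the joint entropies of $r$ random variables.

This is an outer bound on $\mathcal R(M)$. For $r=3$ it includes all Shannon-type arguments on the network variables. For $r=4$ it also includes the Zhang–Yeung inequality.

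**Theorem 3.** Let $r\ge3$, let $N$ be even, and suppose that $q=\lceil N^{1/(r-1)}\rceil$ satisfies $rq\le N/2$. If $M_1=M_2=N/2$, then for all $K_1,K_2$,
$$\bigl(0,\ (r-1)q^{r-2}\bigr)\in\mathcal R^{(r)}(M).$$

The proof is in Appendix D.

**Remark 4 (Size of the separation).** Take $K_1=2$ and $N=K=2K_2$. Then $R_2^*=\Theta(K)$. For fixed $r$, however, $\mathcal R^{(r)}$ permits $R_2=O(K^{1-1/(r-1)})$ at $R_1=0$.

For $r=3$ and general $K_2$, the ratio is $\Omega(\nu_1/\sqrt N)$. So the Shannon-type bound can lose the square root of $\nu_1^2/N$, while Theorem 1 loses only the square of its logarithm.

## VI. Examples

*Zero server rate.* Let $K_1=2$, $K_2=5000$, $N=10^4$ and $M_1=M_2=5000$. Theorem 2 gives $1967\le R_2^*\le2500$. Shannon-type inequalities cannot certify more than $200$, and all four-variable inequalities together cannot certify more than $1452$.

*The two-layer tradeoff.* Let $M_1=M_2=N/2$. Taking $g=i=1$ and $h=2$ in (4) shows that
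$$R_2\le\frac{\nu_1}{12P}\quad\Longrightarrow\quad R_1R_2\ge\frac1{96P^2}.$$
For $0<p\le1/2$, the hybrid scheme of [4] with $(\alpha,\beta)=(1/2,p)$ has $R_1\le p$ and $R_2\le1/(2p)$. This part of the boundary is therefore a hyperbola, up to the factor $O(P^2)$.

*Three layers.* Let $K_1=2$, $K_2=K_3=q$, $N=2q^2$ and $M=(N/2,N/2,0)$. By Lemma 1, $R_1=0$ and $R_2=2q$ are each achievable separately. For large $q$, (4) with $g=q$, $i=1$ and $h=2$ shows that $R_2=O(q)$ forces $R_1=\Omega(q/\log^2q)$. Thus the rectangular approximation of [3], [4] fails for three layers, whatever multiplicative and additive constants are allowed.

## VII. Conclusions

We approximated the rate region of symmetric hierarchical caching within $O(\log^2K)$, for every depth and library size, at the given cache sizes and with no additive gap. The layers compete for the overlap between caches. When $N$ is comparable to $K$, information inequalities in a fixed number of variables miss this competition by a polynomial factor. A constant factor for all $N$, and an extension to asymmetric trees at the given cache sizes, are not obtained here.

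## Appendix A. Lower Bounds in Lemma 2

### A. The cut-set bound and reductions

Suppose that a $g$-group lies below one layer-$\ell$ link, and let $Z$ collect the caches on its paths in layers $\ell,\dots,L$. The group may request any $g$-set $S$, so $H(W_S\mid Z)\le R_\ell$. By (1),
$$N(1-R_\ell/g)\le H(Z)\le N(1-\sigma_\ell).\tag{5}$$
This proves (3) when $g\le n_{\ell-1}$. Otherwise, apply it with the admissible size $n_{\ell-1}$, which does not decrease $\sigma_\ell$.

For (4), write $\nu=\nu_{h-1}$ and $\eta=\eta_h$. By (3), the integrand of $\Lambda_h$ vanishes for $x\ge1/\min\{g,\nu\}$. If $\nu\le3Pg$, then $\Lambda_h=0$ and we are done. So assume $\nu>3Pg$.

The terms with $\ell\le\min\{i,h\}$ are at most $r_i[1-gx]^+$. They contribute at most $r_i/(2g)$ to $\Lambda_h$, which settles the case $i\ge h$. For $i<h$, it remains to prove
$$\frac g{P^2}\int_\eta^\infty\psi(x)\,dx\le2r_i-\sigma_i,\qquad \psi(x)=\max_{i\le\ell\le h}[\sigma_\ell-xR_\ell]^+.\tag{6}$$

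Put $x_t=\eta+Pt/N$ for $t\ge0$, and let $\tau$ be the number of $t$ with $\psi(x_t)>0$. If $\tau=0$, then (6) follows from (3), so assume $\tau\ge1$.

For $t<\tau$, let $\ell_t$ be the smallest index attaining $\psi(x_t)$, and put $\ell_\tau=i$. The sequence $\ell_t$ is nonincreasing. Indeed, if a line with no larger intercept is at least as high as another at some $x>0$, it remains so for larger $x$.

### B. An array of demands

Fix a node $v$ in layer $h-1$, and use the following notation.

- $Y(d)$ is the message that $v$ sends under demand $d$.
- $X(d)$ is the message on the layer-$i$ link above $v$.
- $V_\ell$ collects the caches in layers $\ell,\dots,h-1$ on the path to $v$, with $V_h$ empty.

Then $Y(d)$ is a function of $(V_i,X(d))$, and
$$H(Y(d)\mid V_\ell)\le R_\ell\qquad(i\le\ell\le h).\tag{7}$$

There are at least $\nu/(2g)$ disjoint $g$-groups below $v$, since $\lfloor K_a/b\rfloor\ge K_a/(2b)$. Select $s$ of them, where $s$ is the largest power of two not exceeding $\nu/(2g)$. Write $s=B2^\kappa$ with $\kappa=\min\{P-2,\log_2s\}$. As $h\ge2$, we have $\nu\le\nu_1$, so (2) gives
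$$sg>\nu/4,\qquad B\le N/\nu.\tag{8}$$

Label the groups by $k=(k_0,\dots,k_{\kappa+1})$, where $k_0=0$, $k_1\in[0:B-1]$, and $k_j\in\{0,1\}$ for $j\ge2$. Let $Z_k$ collect the caches on the paths of group $k$ in layers $h,\dots,L$.

Choose independent uniform $g$-sets $S_{k,t}\subseteq[1:N]$ for all $k$ and $0\le t<\tau$. For $0\le j\le\kappa+1$ and $0\le q<\tau+\max_k k_j$, define a demand $d_{j,q}$ as follows. Group $k$ requests the files in $S_{k,q-k_j}$ if this set is defined, and all other users request file $1$. Thus the random set $S_{k,t}$ is used exactly in the demands $d_{j,t+k_j}$.

Let $\mathcal D$ be this family of demands. Since $x_{\tau-1}<1/g$ and $N\eta\ge2P+B$,
$$|\mathcal D|\le P\tau+B+P-2\le N/g.$$
We keep the sets $S_{k,t}$ fixed until Subsection E.

### C. Copies of the library

Let $T=(V_i,(X(d))_{d\in\mathcal D})$. We have $H(Z_k)+H(V_i)\le N(1-\sigma_i)$, while (5) gives $H(Z_k,V_i)\ge N(1-r_i)$. Therefore
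$$I(Z_k;T)\le N(r_i-\sigma_i)+|\mathcal D|R_i\le N(2r_i-\sigma_i)=:\Delta.\tag{9}$$

Given $T$, draw libraries $W^{(k)}$, one per group, independently from the conditional law of $W$. Let $Z'_k$ be the caches of group $k$ computed from $W^{(k)}$, and put $U_{k,t}=W^{(k)}_{S_{k,t}}$.

The triple $(T,W^{(k)},Z'_k)$ has the law of $(T,W,Z_k)$. Hence $U_{k,t}$ is decodable from $Z'_k$ and $Y(d_{j,t+k_j})$, for every $j$. For disjoint sets $J',J''$ of groups, conditional independence gives
$$I(Z'_{J'};T\mid Z'_{J''})\le\sum_{k\in J'}\bigl(H(Z'_k)-H(Z'_k\mid T)\bigr)\le|J'|\Delta.\tag{10}$$
The original caches need not satisfy (10), which is the reason for using copies.

### D. A recursion over blocks

For $1\le j\le\kappa+1$, a *level-$j$ block* $J$ is the set of groups with given $k_1,\dots,k_j$. Define
$$C_{J,t}=\bigl(V_{\ell_t},\ (Y(d_{j',q}):0\le j'\le j,\ 0\le q<t+k_{j'})\bigr),$$
$$Q(J)=\sum_{t<\tau}H(U_{J,t}\mid Z'_J,C_{J,t}).$$
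The variables $C_{J,t}$ are functions of $T$, and $C_{J,t+1}$ contains $C_{J,t}$. The chain rule and (10) give
$$\sum_{t<\tau}I(Z'_{J'};C_{J,t+1}\mid C_{J,t},Z'_{J''})\le|J'|\Delta.\tag{11}$$

*1) Level one.* Let $J$ be the block with $k_1=c$. Write $C=C_{J,t}$, $Y=Y(d_{0,t})$ and $Y'=Y(d_{1,t+c})$. Together with $Z'_J$, each of $Y$ and $Y'$ determines $U_{J,t}$. Hence
$$H(U_{J,t}\mid Z'_J,C)\le I(Y;Y'\mid Z'_J,C)\le I(Y;Y'\mid C)+I(Z'_J;Y,Y'\mid C).$$

Passing from $c$ to $c+1$ adds exactly $Y'$ to $C$. So the first terms on the right sum over $c$ to at most $H(Y\mid V_{\ell_t})\le R_{\ell_t}$. Both $Y$ and $Y'$ belong to $C_{J,t+1}$, so (11) bounds the sum of the second terms over $t$. Thus
$$\sum_{J\text{ of level }1}Q(J)\le\sum_{t<\tau}R_{\ell_t}+s\Delta.\tag{12}$$

*2) Splitting a block.* Let $J$ have level $j\le\kappa$, and let $J_0,J_1$ be its halves with $k_{j+1}=0,1$. Both $C_{J_0,t}$ and $C_{J_1,t}$ contain $C_{J,t}$. The latter also contains $Y(d_{j+1,t})$, which determines $U_{J_0,t}$ given $Z'_{J_0}$. By the chain rule,
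$$H(U_{J,t}\mid Z'_J,C_{J,t})\ge\sum_{c=0}^1H(U_{J_c,t}\mid Z'_J,C_{J_c,t}).$$
Since $U_{J_c,t}$ is decodable from $(Z'_{J_c},C_{J_c,t+1})$, term $c$ is at least
$$H(U_{J_c,t}\mid Z'_{J_c},C_{J_c,t})-I(Z'_{J_{1-c}};C_{J_c,t+1}\mid C_{J_c,t},Z'_{J_c}).$$
Summing over $t$ and using (11) gives $Q(J)\ge Q(J_0)+Q(J_1)-|J|\Delta$.

Apply this at each of the $\kappa$ splitting levels and combine it with (12):
$$\sum_kQ(\{k\})\le\sum_{t<\tau}R_{\ell_t}+(\kappa+1)s\Delta.\tag{13}$$

### E. Single groups

Each term of $Q(\{k\})$ involves only one copy. It therefore equals $H(W_{S_{k,t}}\mid Z_k,C_{\{k\},t})$ in the original system.

The conditioning contains at most $Pt+B+P-2$ messages, and none of their demands uses $S_{k,t}$. Also $H(Z_k,V_{\ell_t})\le N(1-\sigma_{\ell_t})$. Averaging over the random sets and using (1) and (7),
$$\mathbb E\,Q(\{k\})\ge g\sum_{t<\tau}\left(\sigma_{\ell_t}-\frac{Pt+B+P-2}{N}R_{\ell_t}\right).$$
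By (8),
$$\frac1{sg}+\frac{B+P-2}N\le\frac{P+3}{\nu}\le\eta.$$
Take expectations in (13) and divide by $s$. Since $\psi$ is nonincreasing,
$$P\Delta\ge g\sum_{t<\tau}\psi(x_t)\ge\frac{gN}{P}\int_\eta^\infty\psi(x)\,dx.$$
This is (6), and Lemma 2 follows. ∎

## Appendix B. Gap Between the Achievable Region and the Lower Bounds

Let $R\in\mathcal R(M)$. The set of points that dominate a convex combination of elementary points is closed, convex and upward closed. Suppose that it does not contain $(m,25P^2R)$. Then there are prices $\mu,\lambda\in\mathbb R_+^L$ under which every elementary point costs at least $1$, while $\mu\cdot m+25P^2\lambda\cdot R<1$. We prove
$$\mu\cdot m+(20P^2+18)\,\lambda\cdot R\ge1,\tag{14}$$
which is a contradiction because $P\ge2$.

### A. Choice of the group size

Put $\mu_0=0$. For $w\in(0,\infty]$, let
$$\Theta_i(w)=\sum_{\ell>i}\lambda_\ell\min\{\nu_{\ell-1},w\}.$$
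Lemma 1(a) gives $\mu_i+\Theta_i(\infty)\ge1$. Moreover,
$$\mu_i+\mu_jn_j/w+\Theta_i(w)\ge1\qquad(0\le i\le L,\ 1\le j\le L,\ w\ge n_j).\tag{15}$$
For $i<j$ and $w\le N$, this is Lemma 1(b) with $p=n_j/w$. In all other cases $\Theta_i(w)=\Theta_i(\infty)$.

Let $i_0$ be the largest index with $\mu_{i_0}\le1/3$. Since $\mu_L\ge1$, we have $i_0<L$. Put $\pi=\min_{j>i_0}\mu_jn_j$, and let $g$ be the largest admissible size not exceeding $\max\{1,\pi\}$.

Consecutive numbers of the form $bn_a$ have ratio at most $2$, so either $\pi<2g$ or $\nu_0<2g$. If $j>i_0$ and $n_j<g$, then $g\le\pi\le\mu_jn_j$. Therefore
$$\mu_j\ge\min\{\mu_j,1\}\max\{1,g/n_j\}\qquad(j>i_0).\tag{16}$$

We claim that, for all $i$ and $w$,
$$2g/w+\Theta_i(w)\ge\min\{2/3,\ 1-\mu_i\}.\tag{17}$$

- **Case $\nu_0<2g$.** If $w<\nu_0$, then $2g/w>1$. Otherwise $\Theta_i(w)=\Theta_i(\infty)$.
- **Case $\pi<2g$.** Let $j$ attain $\pi$. For $w\ge n_j$, use (15). For $w=n_j/x$ with $x>1$, the left side of (17) is at least
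$$\mu_jx+\Theta_i(n_j)/x\ge\min\{\mu_j+\Theta_i(n_j),\ 2\mu_j\}.$$
The first bound in the minimum applies when $\Theta_i(n_j)\le\mu_j$, and the second applies otherwise. Now use (15) and $\mu_j>1/3$.

Taking $i=i_0$ and $w=6g$ in (17) gives $\Theta_{i_0}(g)\ge\Theta_{i_0}(6g)/6\ge1/18$. By the definition of $r_\ell$,
$$\min_{i>i_0}r_i\le18\,\lambda\cdot R.\tag{18}$$

### B. The memory cost

For $i_0\le i\le L$, define
$$c_i=\min\Bigl\{2/3,\ \inf_w\bigl(2g/w+\Theta_i(w)\bigr)\Bigr\}.$$
This sequence is nonincreasing, with $c_{i_0}=2/3$ and $c_L=0$. By (17), $1-c_j\le\min\{\mu_j,1\}$ for $j>i_0$. Using (16) and summing by parts,
$$\mu\cdot m\ge\sum_{j>i_0}(1-c_j)(\sigma_{j+1}-\sigma_j)=1-\frac{\sigma_{i_0+1}}3-\sum_{\ell>i_0}(c_{\ell-1}-c_\ell)\sigma_\ell.\tag{19}$$

For $u\in[0,1)$, define $i(u)\ge i_0$ by $\{\ell\in[i_0+1:L]:\sigma_\ell>u\}=[i(u)+1:L]$. The last sum in (19) is at most $\int_0^1c_{i(u)}\,du$. Hence, for any measurable $w(u)\in(0,\infty]$, that sum is at most
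$$2g\int_0^1\frac{du}{w(u)}+\sum_{\ell>i_0}\lambda_\ell\int_0^{[\sigma_\ell]^+}\min\{\nu_{\ell-1},w(u)\}\,du.\tag{20}$$

### C. Choice of $w(u)$

Put $\Gamma=20P^2$. We construct $w$ so that, for some $h$ and all $\ell$,
$$\int_0^1\frac{du}{w(u)}\le\frac{\Lambda_h}{6P^2},\qquad\int_0^{[\sigma_\ell]^+}\min\{\nu_{\ell-1},w(u)\}\,du\le\Gamma R_\ell.\tag{21}$$

If $\sigma_\ell\nu_{\ell-1}\le\Gamma R_\ell$ for all $\ell$, take $w=\infty$ and any $h$. Otherwise, let $h$ be the largest index with $\sigma_h\nu_{h-1}>\Gamma R_h$, and set
$$\chi(y)=\max_{\ell\le h,\ \sigma_\ell>0}\left[\frac{\sigma_\ell-y}{R_\ell}-\eta_h\right]^+,\qquad w(u)=\frac{12P^2}{\chi(u/2)}.$$
The rates in this maximum are positive by (3). Integrating the region that defines $\Lambda_h$ in the other order gives $\int_0^\infty\chi=\Lambda_h$. This proves the first part of (21).

For the second part, assume $\sigma_\ell>0$. There are three cases.

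- **$\ell>h$.** The bound follows from the choice of $h$.
- **$\ell\le h$ and $\sigma_\ell\nu_{h-1}>\Gamma R_\ell$.** Here $\eta_hR_\ell\le3\sigma_\ell/(20P)\le\sigma_\ell/10$, so
$$\int_0^{\sigma_\ell}w\le12P^2R_\ell\int_0^{\sigma_\ell}\frac{du}{0.9\sigma_\ell-u/2}=24\ln(9/4)\,P^2R_\ell\le\Gamma R_\ell.$$
This case includes $\ell=h$.
- **$\ell<h$ and $\sigma_\ell\nu_{h-1}\le\Gamma R_\ell$.** Since $w$ is nondecreasing and $\sigma_\ell\le\sigma_h$,
$$\int_0^{\sigma_\ell}w\le\frac{\sigma_\ell}{\sigma_h}\,\Gamma R_h\le\sigma_\ell\nu_{h-1}\le\Gamma R_\ell.$$

Combining (19)–(21) gives
$$\mu\cdot m+\Gamma\lambda\cdot R\ge1-\frac13\left(\sigma_{i_0+1}+\frac{g\Lambda_h}{P^2}\right)\ge1-\min_{i>i_0}r_i.$$
The last step uses (4) and $\sigma_{i_0+1}\le\sigma_i$. Now (18) gives (14), which proves Theorem 1. ∎

## Appendix C. The Helper Rate at Zero Server Rate

For the upper bound in Theorem 2, share the schemes of Lemma 1(a) with $i=1$ and $i=2$, using weights $m_1$ and $m_2$.

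For the lower bound, consider codes whose server rate and error probability tend to zero. Fix a helper, with user caches $Z_1,\dots,Z_{K_2}$. Let $T$ consist of the helper's cache and the server messages for all $N^K$ demands. In the limit, $H(T)\le M_1$.

Every message of this helper is a function of $T$, so $(T,Z_k)$ determines all files. Since $H(Z_k)\le N-M_1$, it follows that $H(T)=M_1$ and $I(T;Z_k)=0$.

Draw conditionally independent copies $(W^{(k)},Z'_k)$ given $T$, as in Appendix A-C, and write $Z'=(Z'_1,\dots,Z'_{K_2})$. The argument for (10) gives $I(T;Z')=0$. Hence $H(T\mid Z')=M_1$.

We choose the requests $d_1,d_2,\dots$ in turn. Put $G_k=(W^{(1)}_{d_1},\dots,W^{(k)}_{d_k})$ and $a_k=H(G_k\mid Z')$, with $a_0=0$. Since $W^{(k)}$ determines $T$,
$$\sum_{n=1}^NH(W_n^{(k)}\mid G_{k-1},Z')\ge H(T\mid G_{k-1},Z')\ge M_1-a_{k-1}.$$
Some $d_k$ therefore gives $M_1-a_k\le(1-1/N)(M_1-a_{k-1})$.

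For the resulting demand, the helper's message and $Z'$ determine $G_{K_2}$. Thus $R_2\ge a_{K_2}\ge M_1(1-(1-1/N)^{K_2})$. ∎

## Appendix D. A Set Function Satisfying All Inequalities in $r$ Variables

### A. Construction

Put $M=N/2$ and $\varphi(j)=q^{r-1}-([q-j]^+)^{r-1}$. Then
$$q\le\varphi(1)\le(r-1)q^{r-2}.$$
Since $(1-1/r)^{r-1}\le1/2$, we also have $\varphi(j)\ge M$ whenever $j>q/r$.

The function $f$ ignores server messages. It identifies all helper caches, the caches of the $k$th users of all helpers, and helper messages with the same local demand in $[1:N]^{K_2}$.

Suppose that a set $A$ contains files indexed by $S$, user caches indexed by $J$, and helper messages with local demands $\mathcal D$. Write $\mathcal D[k]=\{d_k:d\in\mathcal D\}$. Let $y(A)=M$ if $A$ contains a helper cache, and $y(A)=\min\{M,\varphi(|\mathcal D|)\}$ otherwise. Define
$$f(A)=\begin{cases}\min\{N,\ y(A)+|S|\},&J=\emptyset,\\ \min\{N,\ M+y(A)+|S\setminus\mathcal D[k]|\},&J=\{k\},\\ N,&|J|\ge2.\end{cases}$$

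Property 1 of Definition 3 holds with $R_1=0$ and $R_2=(r-1)q^{r-2}$. The helper encoding and user decoding constraints hold by inspection. The placement constraints follow from $f\le N=f(W)$ and monotonicity, which is part of Property 3.

For Property 3, fix $A_1,\dots,A_r$. We construct $r$ subspaces over a finite field whose sums have dimensions $f(\bigcup_{i\in I}A_i)$. Up to a common factor, these dimensions are entropies of linear functions of a uniform vector. They therefore satisfy every linear information inequality.

### B. The subspaces

Let $S_i,J_i,\mathcal D_i$ be the data of $A_i$. Call $i$ *small* if $y(A_i)<M$. Then $|\mathcal D_i|\le q/r$, so some $q$-element set $\Omega$ contains $\mathcal D_i$ for all small $i$. We pad with dummy elements if needed.

At most $r$ users $k$ have $J_i=\{k\}$ for some $i$. For each of them, let $E_k=\bigcup_{i\text{ small}}\mathcal D_i[k]$, so that $|E_k|\le q$. Since $rq\le M$, there is an $M$-set $E\subseteq[1:N]$ containing every $E_k$.

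Take a space $\mathbb V$ of dimension $N$ and a subspace $\mathbb H$ of dimension $M$. Choose independently and uniformly vectors $w_n\in\mathbb V$ for $n\in[1:N]$, vectors $y_x\in\mathbb H$ for $x\in\Omega^{r-1}$, and scalars $c_k$.

For small $i$, let $\mathbb Y_i$ be spanned by the $y_x$ for which $x$ has an entry in $\mathcal D_i$. For other $i$, let $\mathbb Y_i=\mathbb H$.

For $n\in E$, let $I(k,n)$ be the set of small $i$ with $n\in\mathcal D_i[k]$. Define $a_{k,n}\in\mathbb H$ as follows.

- If $I(k,n)=\emptyset$, choose $a_{k,n}$ uniformly and independently.
- If $1\le|I(k,n)|\le r-1$, pick for each $i\in I(k,n)$ a demand in $\mathcal D_i$ with $k$th entry $n$. List these demands, with repetitions if needed, as $x(k,n)\in\Omega^{r-1}$. Put $a_{k,n}=c_ky_{x(k,n)}$.
- If $|I(k,n)|=r$, put $a_{k,n}=0$.

In the second case, for small $i$, the tuple $x(k,n)$ has an entry in $\mathcal D_i$ exactly when $i\in I(k,n)$. For fixed $k$, different $n$ give different tuples.

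Let $\mathbb Z_k=\operatorname{span}\{w_n-a_{k,n}:n\in E\}$. If $|J_i|\ge2$, represent $A_i$ by $\mathbb V$. Otherwise represent it by
$$\mathbb Y_i+\operatorname{span}\{w_n:n\in S_i\}+\sum_{k\in J_i}\mathbb Z_k.$$

### C. Their dimensions

Each of the finitely many claims below holds with probability tending to one as the field grows. In particular, the $c_k$ are nonzero and each $\mathbb Z_k$ is a complement of $\mathbb H$.

Fix a nonempty $I$, and let $A=\bigcup_{i\in I}A_i$ have data $S,J,\mathcal D$. We may assume $|J_i|\le1$ for all $i\in I$.

The space $\mathbb Y=\sum_{i\in I}\mathbb Y_i$ has dimension $y(A)$. Indeed, it is either $\mathbb H$ by definition, or the span of $\varphi(|\mathcal D|)$ independent uniform vectors of $\mathbb H$.

If $J=\emptyset$, the sum has dimension $f(A)$, because the $w_n$ are independent of $\mathbb Y$. If $J\ne\emptyset$ and $y(A)=M$, both the dimension and $f(A)$ equal $N$. In the two remaining cases, every $i\in I$ is small.

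*1) $J=\{k\}$.* Project onto $\mathbb H$ along $\mathbb Z_k$. For $n\in E$, the vector $w_n$ maps to $a_{k,n}$. For $n\notin E$, it maps to an independent uniform vector.

If $n\in\mathcal D[k]$, its image lies in $\mathbb Y$. If $n\in E\setminus\mathcal D[k]$, then $I(k,n)$ is disjoint from $I$, so the third rule for $a_{k,n}$ does not apply. Thus the images for $n\notin\mathcal D[k]$ are uniform and independent of each other and of the generators of $\mathbb Y$. The dimension is
$$M+\min\{M,\ y(A)+|S\setminus\mathcal D[k]|\}=f(A).$$

*2) $J$ contains distinct $k,k'$.* The sum contains $\mathbb Z_k$, $\mathbb Y$, and the $M$ differences $a_{k,n}-a_{k',n}$ for $n\in E$. It suffices to show that $\mathbb Y$ and these differences span $\mathbb H$.

Let $E'=E_k\cap E_{k'}$. The $M-|E'|$ differences with $n\notin E'$ are uniform and independent of each other, of $\mathbb Y$, and of the remaining differences. So it is enough to find $|E'|$ dimensions in $\mathbb Y$ or in the remaining differences.

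If $\mathcal D\ne\emptyset$, then $\dim\mathbb Y\ge q\ge|E'|$. If $\mathcal D=\emptyset$, no $I(k,n)$ has size $r$, and the differences for $n\in E'$ are
$$c_ky_{x(k,n)}-c_{k'}y_{x(k',n)}.$$
They are linearly independent, because a maximal minor is a nonzero polynomial in the random choices, as setting $c_{k'}=0$ shows. Hence the sum is $\mathbb V$.

Over a sufficiently large field, some choice satisfies all these claims at once. This proves Property 3 and Theorem 3. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[3] N. Karamchandani, U. Niesen, M. A. Maddah-Ali, and S. N. Diggavi, "Hierarchical coded caching," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016; arXiv:1403.7007.

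[4] L. Zhang, Z. Wang, M. Xiao, G. Wu, Y.-C. Liang, and S. Li, "Decentralized caching schemes and performance limits in two-layer networks," arXiv:1606.09076.

[5] K. Wang, Y. Wu, S. Cao, and J. Chen, "Reduce transmission delay for cache-aided two-layer network," arXiv:1901.03128.

[6] Y. Kong, Y. Wu, and M. Cheng, "Centralized hierarchical coded caching scheme over two-layer networks," arXiv:2205.00233.

[7] R. Pandey, C. Rajput, and B. S. Rajan, "Coded caching for hierarchical two-layer networks with coded placement," arXiv:2312.15024.

[8] R. Pandey, C. Rajput, and B. S. Rajan, "Hierarchical coded caching in high memory regime with coded placement," arXiv:2501.11502.

[9] C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834.

[10] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

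[11] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," arXiv:1611.00024.

[12] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[13] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

[14] H. Sun and S. A. Jafar, "Index coding capacity: How far can one go with only Shannon inequalities?" arXiv:1303.7000.

[15] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, vol. 10, no. 4, 1997.

[16] S. Martín, C. Padró, and A. Yang, "Secret sharing, rank inequalities, and information inequalities," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

[17] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, no. 2, 2001.

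[18] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, no. 2, 1978.
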